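# A tight lower bound on the optimal silhouette in terms of dimension

Claude

*Autonomous unpublished manuscript*

ABSTRACT

The average silhouette width (ASW) is a standard measure of clustering quality. Sträng and Dinh recently gave a data-dependent upper bound on its maximum, and asked how loose that bound is and how this depends on dimension. We determine the worst case for large datasets up to absolute constants. Under the Euclidean, Manhattan or cosine distance, every sufficiently large dataset of doubling dimension $d$ has a clustering with ASW at least $1/(200d)$. Conversely, we construct arbitrarily large Euclidean datasets of doubling dimension at most $d$ on which every clustering has ASW $O(1/d)$, while the upper bound tends to 1. The largest factor by which the bound can be improved is therefore $\Theta(d)$, with or without a minimum cluster size. For Euclidean data with $p$ features and a sufficiently large minimum cluster size, the factor is $\Theta(p)$.

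## 1. Introduction

A clustering of unlabeled data has to be judged from the data alone. The silhouette width [1] does this by comparing each point's average distance to its own cluster with its average distance to the best competing cluster. The mean of these widths, the ASW, is used both to compare clusterings and as an objective to maximize.

An observed ASW is easier to interpret if one knows what the dataset allows. For this purpose, Sträng and Dinh [2] compute an upper bound $\mathtt{UB}_m(\Delta)$ on the ASW of all clusterings of a dissimilarity matrix $\Delta$ whose clusters have at least $m$ points. Their bound lets every point choose its own best clustering, so it may exceed the true maximum $\mathrm{OPT}_m(\Delta)$. They leave open the size of this gap and its dependence on the dimension of the data.

We study the worst-case form of their problem.

> *Question: On large datasets of dimension $d$, how small can the optimal ASW be, and by what factor can the upper bound exceed it?*

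We measure dimension by the doubling dimension, a standard notion of intrinsic dimension that is at most four times the number of features. Our contributions are as follows:

- We prove that $\mathrm{OPT}_m(\Delta)\ge 1/(200d)$ whenever the number of points is at least $m(2d)^{O(d)}$ (Proposition 2). This covers all three distances used in [2] and needs no distributional assumption.
- We construct arbitrarily large Euclidean datasets on which every clustering has ASW $O(1/d)$, whatever the number and sizes of its clusters (Proposition 3).
- We show that $\mathtt{UB}_m(\Delta)$ tends to 1 uniformly in every fixed dimension (Proposition 1). Hence the worst-case ratio between the bound and the optimum is $\Theta(d)$, and the worst-case difference is $1-\Theta(1/d)$ (Corollary 1).

The first result limits every future improvement of [2], since no valid upper bound can go below $1/(200d)$ on such data. The second gives datasets on which an improvement of this order exists.

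Section 2 discusses earlier work and Section 3 fixes definitions. Section 4 proves the lower bound, Section 5 gives the matching examples, and Section 6 lists limitations and open problems. Table 1 collects the main notation.

**Table 1**
Main notation.

| Symbol | Description |
|---|---|
| $X$, $n$, $\Delta$ | Dataset, its size, and its dissimilarity matrix |
| $d$, $p$ | Doubling dimension and number of features |
| $m$ | Minimum cluster size |
| $a(i)$, $b(i)$, $s(i)$ | Cohesion, separation and silhouette width of point $i$ |
| $\mathrm{OPT}_m(\Delta)$ | Largest ASW with all clusters of size at least $m$ |
| $\mathtt{UB}_m(\Delta)$ | Upper bound of [2] |
| $u_+$ | $\max\{u,0\}$ |

## 2. Related work

The closest work is [2]. It proves that the bound is attained for each point separately and examines the dataset-level gap experimentally. We know of no earlier result that determines the worst-case optimal ASW, or the worst-case gap, as a function of dimension.

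*Silhouette optimization and estimation.* Local search methods for the ASW and its medoid variant appear in [3–5], and sampling methods for evaluating a given clustering appear in [6]. The sensitivity of the silhouette to dimension has been observed in simulations [7].

*Stable and separated clusters.* Individual preference stability [8] requires $a(i)\le b(i)$ for every point. It can be achieved exactly on the line [8] and up to a constant factor in every metric [9]. Neither guarantee bounds the ASW away from zero. Har-Peled and Rogge [10] find well-separated clusters in arbitrary point sets, but their clusters need not cover the data.

*Quantization.* Section 4 starts from the $K$-means cost with a concave penalty on cluster sizes. Such objectives come from entropy-constrained quantization [11] and its Rényi variant [12], and their minimizers are known to be centroidal power diagrams [13]. We add a margin estimate in terms of dimension and a way to turn this margin into silhouette width. The moment argument of Lemma 6 is standard in the theory of concentration [14], and Proposition 3(c) uses nearly orthogonal random vectors as in [15].

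## 3. Preliminaries

Let $\Delta$ be a symmetric non-negative matrix indexed by an $n$-point set $X$, with zero diagonal and no zero row. A clustering is a partition of $X$ into at least two non-empty clusters. All constants hidden in $O$, $\Omega$ and $\Theta$ are absolute.

**Definition 1** (Silhouette [1]). For a point $i$ in a cluster $C$, let $a(i)$ be the mean of $\Delta_{ij}$ over $j\in C\setminus\{i\}$. Let $b(i)$ be the smallest mean of $\Delta_{ij}$ over another cluster. Then
$$s(i)=\frac{b(i)-a(i)}{\max\{a(i),b(i)\}},$$
with $s(i)=0$ if $|C|=1$ or the denominator vanishes. The ASW is the mean of $s(i)$ over $X$.

For $a,b>0$, the width is a 1-Lipschitz function of $\log(b/a)$, and
$$1-a/b\ \le\ s\ \le\ \min\{(1-a/b)_+,\ b/a-1\}.\tag{1}$$

**Definition 2** (Upper bound [2]). For $2\le k\le n-1$, let $q(i,\Delta,k)$ be the mean of the $k-1$ smallest off-diagonal entries of row $i$, divided by the mean of the other $n-k$. Set $q(i,\Delta,1)=1$. For $1\le m\le n/2$,
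$$\mathtt{UB}_m(\Delta)=1-\frac1n\sum_i\ \min_{m\le k\le n-m}q(i,\Delta,k).$$

All the quotients lie in $[0,1]$, and $\mathrm{OPT}_m(\Delta)\le\mathtt{UB}_m(\Delta)$ by [2, Section 4]. The case $m=1$ is the unconstrained problem.

**Definition 3** (Negative type). The matrix $\Delta$ has **negative type** if $\Delta_{ij}=\|x_i-x_j\|^2$ for some Euclidean vectors $x_i$.

Euclidean and Manhattan distances have negative type [16]. So does the cosine distance, which is half the squared distance between unit vectors. The $x_i$ need not be the original feature vectors.

**Definition 4** (Doubling dimension). Write $\operatorname{diam}S=\max_{i,j\in S}\Delta_{ij}$. For an integer $d\ge1$, the **doubling dimension** is at most $d$ if every non-empty $S\subseteq X$ can be partitioned into at most $2^d$ sets of diameter at most $\frac12\operatorname{diam}S$.

**Remark.** By the usual volume argument, $9^p$ sets suffice in any normed space of dimension $p$. For data with $p$ features we may therefore take $d=4p$, under each of the three distances above.

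## 4. A dimension-dependent lower bound on the silhouette

Throughout this section, $\Delta_{ij}=\|x_i-x_j\|^2$ has doubling dimension at most $d$. For $C\subseteq X$, let $\mu_C$ be the centroid of its vectors and $V_C$ their mean squared distance to $\mu_C$. For every $i\in X$,
$$\frac1{|C|}\sum_{j\in C}\Delta_{ij}=\|x_i-\mu_C\|^2+V_C.\tag{2}$$
Averaging over $i\in C$ gives $V_C\le\frac12\operatorname{diam}C$.

When $V_C>0$, we divide $C$ into *rings*. The ring $R_0$ contains the points with $\|x_i-\mu_C\|^2\le2V_C$. For $j\ge1$, the ring $R_j$ contains those with $2^jV_C<\|x_i-\mu_C\|^2\le2^{j+1}V_C$. Thus
$$\operatorname{diam}R_j\le2^{j+3}V_C,\qquad\sum_{j\ge1}2^j|R_j|\le|C|.\tag{3}$$

### 4.1. The upper bound on large datasets

**Proposition 1.** *For $1\le m\le n/2$, we have $\mathtt{UB}_m(\Delta)\ge1-48(m/n)^{1/(d+2)}$.*

**Proof.** Put $t=\lfloor\log_2(n/m)/(d+2)\rfloor-3$. It suffices to show $\mathtt{UB}_m(\Delta)\ge1-3\cdot2^{-t}$. We may assume $t\ge2$, and then $m+1\le n-m$.

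Take the rings of $X$, and split each $R_j$ with $j<t$ into at most $2^{d(t+3)}$ sets of diameter at most $2^{j-t}V_X$. By (2), a point $i\in R_j$ has row mean at least $2^jV_X$. If its set has more than $m$ points, it follows that $q(i,\Delta,m+1)\le2^{-t}$.

The other sets contain at most $t2^{d(t+3)}m\le2^{-t}n$ points. By (3), the rings with $j\ge t$ also contain at most $2^{-t}n$ points. For these two groups, use $q\le1$. □

### 4.2. A partition with margins

Assigning points to their nearest centroids controls only the first term of (2). We will find a partition that has a margin when $V_C$ is replaced by a larger number $\pi_C$. Section 4.3 then raises $V_C$ to approximately $\pi_C$ by adding a few distant points to each part.

Set $\alpha=1/(12d)$. Given a non-empty $Y\subseteq X$ and $\lambda>0$, let $\mathcal P$ minimize
$$\Phi(\mathcal P)=\sum_{C\in\mathcal P}\left(|C|V_C+\lambda|C|^{1-\alpha}\right)$$
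over all partitions of $Y$, including the one with a single part.

**Definition 5.** The *price* of $C\in\mathcal P$ and its *score* at a point $i$ are
$$\pi_C=(1-\alpha)\lambda|C|^{-\alpha},\qquad\sigma_C(i)=\|x_i-\mu_C\|^2+\pi_C.$$

**Lemma 1.** *Every $C\in\mathcal P$ satisfies $V_C\le\pi_C$.*

**Proof.** Assume $V_C>0$. Split each ring $R_j$ of $C$ into at most $2^{d(j+3)}$ sets $P$ of diameter at most $V_C$. Each has $V_P\le V_C/2$. Put $w_j=|R_j|/|C|$ and $\beta=\alpha(d+1)$. Concavity, Hölder's inequality and (3) give
$$
\begin{aligned}
\sum_P\left(\frac{|P|}{|C|}\right)^{1-\alpha}
&\le\sum_j2^{\alpha d(j+3)}w_j^{1-\alpha}\\
&=2^{3\alpha d}\sum_jw_j^{1-\alpha-\beta}(2^jw_j)^\beta(2^{-j})^\alpha
\le2^{3\alpha d+\beta+\alpha}\le\sqrt2 .
\end{aligned}
$$
The split cannot decrease $\Phi$, so $V_C\le2(\sqrt2-1)\lambda|C|^{-\alpha}$. Finally, $2(\sqrt2-1)<11/12\le1-\alpha$. □

**Lemma 2.** *For each $C\in\mathcal P$, there are numbers $\gamma(i)\in(0,\alpha\pi_C/2]$, $i\in C$, such that $\sigma_D(i)\ge\sigma_C(i)+\gamma(i)$ for all $D\in\mathcal P\setminus\{C\}$, and*
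$$\frac1{|C|}\sum_{i\in C}\frac{\gamma(i)}{\sigma_C(i)+\gamma(i)}\ge\frac\alpha{10}.$$

**Proof.** Order the points of $C$ by increasing margin $\min_{D\ne C}\sigma_D(i)-\sigma_C(i)$, using any order if $C$ is the only part. Give the $j$-th point the value $\gamma=\alpha\pi_Cj/(2|C|)$.

Suppose there are other parts, and move each of the first $j$ points to its lowest-scoring other part. The new sum of squares is at most the one computed with the old centroids. By concavity, the penalty of a receiving part $D$ grows by at most $\pi_D$ per point. Since
$$(1-u)^{1-\alpha}\le1-(1-\alpha)u-\tfrac12\alpha(1-\alpha)u^2\qquad(0\le u\le1),$$
the penalty of $C$ falls by at least $j\pi_C+\alpha\pi_Cj^2/(2|C|)$. By minimality, the first $j$ margins therefore sum to at least $\alpha\pi_Cj^2/(2|C|)$. The $j$-th margin is the largest of them, so it is at least its assigned value $\gamma$.

The mean of $\sqrt{\gamma}$ over $C$ is at least $\frac23\sqrt{\alpha\pi_C/2}$. By Lemma 1, the mean of $\sigma_C+\gamma$ is at most $(2+\alpha/2)\pi_C$. The Cauchy–Schwarz inequality now bounds the required mean from below by $(2\alpha/9)/(2+\alpha/2)\ge\alpha/10$. □

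### 4.3. From margins to silhouette widths

**Proposition 2.** *There is an absolute constant $A$ such that, if $\Delta$ has negative type and doubling dimension at most $d$, and $n\ge m(2d)^{Ad}$, then*
$$\mathrm{OPT}_m(\Delta)\ge\frac1{200d}.$$

**Proof.** Set
$$\eta=\frac{10^{-4}}d,\qquad\varepsilon=\frac{\eta^3}{800},\qquad M=(8/\varepsilon)^d,\qquad z=\lceil\eta n\rceil.$$
Choose $A$ so that the hypothesis implies $n\ge m\varepsilon^{-3}M(3/\eta)^{12d}$. In particular, $m\le\eta n\le z\le2\eta n$.

*Step 1: Reserving distant pairs.* Let $R(i)$ be the $m$-th largest entry of row $i$, and let $o$ minimize $R(i)$. If $R(o)=0$, separate the $m$ points farthest from $o$ from the rest. The remaining points have $a=0<b$, so the ASW is at least $1-2\eta$.

Otherwise, rescale so that $R(o)=1$. The set $X'=\{i:\Delta_{oi}\le1\}$ omits fewer than $m$ points. Take a maximal family of disjoint pairs in $X'$ with dissimilarity greater than $1/100$.

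Suppose there are fewer than $z$ pairs. The unpaired points of $X'$ form a set $Q$ with $|Q|\ge(1-5\eta)n$ and diameter at most $1/100$. Choose $o'\in Q$, write $R=R(o')\ge1$, and separate the $m$ points farthest from $o'$ from the rest. For $i\in Q$, the triangle inequality for $\sqrt\Delta$ gives
$$b(i)\ge0.81R,\qquad a(i)\le0.01+\frac{5\eta n}{n-m-1}\cdot1.21R\le0.02R.$$
This clustering has ASW greater than $1/2$.

We may therefore reserve exactly $z$ pairs. Let $Y$ be the rest of $X'$.

*Step 2: Choosing the partition.* Take $\mathcal P$ as in Section 4.2, with $\lambda=\frac\varepsilon2(n/M)^\alpha$. Since $\operatorname{diam}Y\le4$, some partition of $Y$ has at most $M$ parts of diameter at most $\varepsilon$. Comparing with it gives
$$\sum_{C\in\mathcal P}|C|\pi_C\le\Phi(\mathcal P)\le\frac{\varepsilon n}2+\lambda M^\alpha n^{1-\alpha}=\varepsilon n.\tag{4}$$
Keep the parts with $\pi_C\le\varepsilon/\eta$. By (4), the discarded parts contain at most $\eta n$ points.

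For every part,
$$\pi_C\ge\frac\varepsilon3\left(\frac n{M|C|}\right)^\alpha\ge\frac\varepsilon3\left(\frac\varepsilon8\right)^{1/12}\ge\varepsilon^2.$$
The first inequality shows that a kept part has $|C|\ge(\eta/3)^{12d}n/M\ge m\varepsilon^{-3}$. Kept parts thus satisfy
$$|C|\ge m,\qquad\eta^2|C|\ge1,\qquad\eta|C|\pi_C\ge4.\tag{5}$$

*Step 3: Adding distant points.* Process the kept parts one at a time. For a given part $C$, each reserved pair contains a point $j$ with $1/400\le\|x_j-\mu_C\|^2\le4$. Add such points to $C$, each from an unused pair, until the sum $S_C$ of their squared distances to the original centroid $\mu_C$ is at least $|C|(\pi_C-V_C)$. This target is non-negative by Lemma 1, and we overshoot it by at most 4.

By (5), $S_C\le2|C|\pi_C$. The number of added points is therefore
$$t_C\le800|C|\pi_C\le\eta^2|C|.$$
By (4), we use at most $800\varepsilon n\le z/2$ pairs in total, so the supply does not run out.

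Let $\widehat C$ be the enlarged part. For any $i\in X$, put $u=\|x_i-\mu_C\|^2$. Expanding the squares around $\mu_C$ and applying Cauchy–Schwarz to the cross term gives
$$\Big|\sum_{j\in\widehat C}\Delta_{ij}-|C|\sigma_C(i)\Big|\le4+t_Cu+2\sqrt{u\,t_CS_C}\le3\eta|C|\sigma_C(i).$$
Both $|\widehat C|$ and $|\widehat C|-1$ lie within a factor $1\pm\eta^2$ of $|C|$. Hence the average dissimilarity from $i$ to $\widehat C$, as used in Definition 1, lies within a factor $1\pm4\eta$ of $\sigma_C(i)$.

*Step 4: Evaluating the clustering.* Use the sets $\widehat C$ as clusters, and put all remaining points in one further cluster $G$. This cluster contains at least $z/2$ unused pairs, and $m\le z\le|G|\le4z$. Each unused pair $\{j,j'\}$ satisfies $\Delta_{ij}+\Delta_{ij'}\ge\Delta_{jj'}/2>1/200$. Every point therefore has average dissimilarity at least $1/1600$ to $G$.

Call $i$ *good* if it belongs to an original kept part $C$ and $\sigma_C(i)+\gamma(i)\le1/1600$. By Lemma 1 and (4), the quantities $\sigma_C(i)+\gamma(i)$ sum to at most $3\varepsilon n$ over $Y$. The number of points that are not good is thus at most
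$$m+2z+\eta n+4800\varepsilon n\le7\eta n.$$
For a good point, Step 3, Lemma 2 and (1) give
$$s(i)\ge1-\frac{(1+4\eta)\sigma_C(i)}{(1-4\eta)(\sigma_C(i)+\gamma(i))}\ge\frac{\gamma(i)}{\sigma_C(i)+\gamma(i)}-9\eta.$$
Define $w(i)=\gamma(i)/(\sigma_C(i)+\gamma(i))$ for $i\in C\in\mathcal P$, and $w(i)=\alpha/10$ outside $Y$. By Lemma 2, $w$ has mean at least $\alpha/10$. Every point satisfies $s(i)\ge w(i)-2$, so
$$\mathrm{ASW}\ge\frac\alpha{10}-9\eta-14\eta\ge\frac1{200d}.\qquad\square$$

**Remark.** A sample size exponential in $d$ is necessary. A set of $2^d$ equidistant points has doubling dimension $d$, and all its clusterings have ASW zero.

## 5. Extremal datasets

We now show that the order $1/d$ cannot be improved, however large the dataset is. The example is a grid on a torus, with one private coordinate added to each point. The private coordinates remove the advantage of very small clusters and keep the doubling dimension of the same order.

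### 5.1. Construction

Fix integers $r\ge2$ and $N\ge20$. Let $X=\mathbb Z_N^r$, so that $n=N^r$, and put
$$\theta=2\pi/N,\qquad\kappa=2-2\cos\theta\le1/9,\qquad\rho=1/(1+\kappa),\qquad\delta=\sqrt{\rho\kappa}.$$
To $y\in X$ we associate the unit vector
$$v(y)=r^{-1/2}(\cos\theta y_1,\sin\theta y_1,\dots,\cos\theta y_r,\sin\theta y_r).$$

**Definition 6.** The *torus dataset* consists of the points $\sqrt{\rho/2}\,\big(v(y),\sqrt\kappa\,\xi_y\big)$ under the Euclidean distance, where the vectors $\xi_y$ are orthonormal.

Set $t(y,z)=\rho\langle v(y),v(z)\rangle$ and $\Gamma(y,z)=\sqrt{1-t(y,z)}$. Then
$$\Gamma(y,z)^2=\delta^2+\tfrac\rho2\|v(y)-v(z)\|^2.\tag{6}$$
Thus $\Delta_{yz}=\Gamma(y,z)$ for $y\ne z$, while $\Gamma(y,y)=\delta$.

**Lemma 3.** *The torus dataset has doubling dimension at most $9r$. For every $y$ and integer $j\ge0$, at most $2^{9r(j+2)}$ points $z$ satisfy $\Gamma(y,z)\le2^j\delta$.*

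**Proof.** Let $S\subseteq X$, and let $D$ be the Euclidean diameter of $v(S)$. If $D^2\ge16\kappa$, the volume argument splits $v(S)$ into at most $17^{2r}$ sets of diameter at most $D/4$. By (6), their squared $\Delta$-diameters are at most $3\rho D^2/32\le\frac14(\operatorname{diam}S)^2$.

If $D^2<16\kappa$, fix $y\in S$. For $z\in S$, represent $z-y$ by integers $j_i\in[-N/2,N/2]$. Since
$$\|v(y)-v(z)\|^2\ge\frac{4\kappa}{\pi^2r}\sum_ij_i^2,$$
we have $\sum_ij_i^2\le40r$. Hence $|S|\le e^r\big(\sum_{j\in\mathbb Z}e^{-j^2/40}\big)^r\le34^r$, and we split $S$ into singletons. Both counts are below $2^{9r}$.

For the second claim, halve the diameter $j+2$ times and note that distinct points are at distance at least $\delta$. □

Fix an arbitrary clustering. Write $H(y,z)=1-\Gamma(y,z)$, and for each cluster $C$ define
$$g_C(y)=\frac1{|C|}\sum_{z\in C}\Gamma(y,z),\qquad\ell_C=1-g_C,\qquad e_C=\frac1{|C|}\sum_{y\in C}\ell_C(y).$$
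Since $\delta$ is the smallest value of $\Gamma$, a point $y$ in a non-singleton cluster $C$ satisfies
$$a(y)\ge g_C(y),\qquad b(y)=\min_{D\ne C}g_D(y).\tag{7}$$

Write $y'\sim y$ if the two points differ by $\pm1$ in one coordinate. For a function $f$ on $X$, let $\mathbb Ef$ be its mean, and put
$$Lf(y)=\sum_{y'\sim y}\big(f(y')-f(y)\big),\qquad|\nabla f|^2(y)=\sum_{y'\sim y}\big(f(y')-f(y)\big)^2.$$

### 5.2. A single cluster

**Lemma 4.** *The matrix $H$ is positive semidefinite, and $1/(20r)\le e_C<1$. Moreover:*

1. *$Lg_C\ge\kappa\ell_C/(4g_C)$ wherever $\ell_C\ge8/r$;*
2. *$|\nabla g_C|^2\le1000\kappa e_C/r$ everywhere.*

**Proof.** The entrywise series $H=t/2+t^2/8+\cdots$ has positive coefficients, and entrywise powers of a Gram matrix are positive semidefinite. So $H$ is positive semidefinite. Let $\mu$ and $\Sigma$ be the means of $v$ and $vv^{\mathsf T}$ over $C$. With $\|\Sigma\|$ denoting the Frobenius norm, the first two terms give
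$$e_C\ge\rho\|\mu\|^2/2+\rho^2\|\Sigma\|^2/8.\tag{8}$$
Since $\Sigma$ has trace 1, we have $\|\Sigma\|^2\ge1/(2r)$. As $\rho\ge0.9$, this gives $e_C\ge1/(20r)$. Also $e_C<1$, because $\Gamma>0$.

Fix $z$ and regard $t$ and $\Gamma$ as functions of $y$. Then $Lt=-\kappa t$, and one step changes $t$ by at most $\sqrt\kappa/r$. For every angle $\phi$,
$$\sum_\pm\big(\cos(\phi\pm\theta)-\cos\phi\big)^2\le\kappa^2/2+4\kappa(1-\cos\phi).$$
Summing over coordinates gives $|\nabla t|^2\le4\kappa\Gamma^2/r$, and therefore
$$|\nabla\Gamma|^2\le4\kappa/r.\tag{9}$$
The identity $2\Gamma L\Gamma=L(\Gamma^2)-|\nabla\Gamma|^2$ now yields
$$L\Gamma\ge\frac\kappa2\left(\frac{1-4/r}{\Gamma}-\Gamma\right).$$
Claim 1 is vacuous unless $r>8$, in which case the right side is convex in $\Gamma$. Averaging over $z\in C$ gives $Lg_C\ge\kappa(1-g_C^2-4/r)/(2g_C)$. Claim 1 follows because $1-g_C^2\ge\ell_C$ when $\ell_C\ge0$.

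For claim 2, write $H=t/2+t^2/8+Q(\Gamma)$, where
$$Q(u)=1-u-\tfrac12(1-u^2)-\tfrac18(1-u^2)^2.$$
For $u\ge0$ we have $|Q'(u)|=\frac12(1-u)^2(u+2)\le(1-u^2)^2$. The mean value theorem and (9) give
$$|\nabla Q(\Gamma)|\le(2t^2+2\kappa/r^2)\cdot2\sqrt{\kappa/r}.$$
Both $\kappa/r^2$ and the mean of $t^2$ over $z\in C$ are at most $\|\Sigma\|$. So the mean of this bound is at most $8\|\Sigma\|\sqrt{\kappa/r}$.

The means of $t$ and $t^2$ over $z\in C$ are $\rho\langle v,\mu\rangle$ and $\rho^2v^{\mathsf T}\Sigma v$. A step in coordinate $i$ changes $v$ by a vector of length $\sqrt{\kappa/r}$ supported on the $i$-th coordinate pair. Consequently,
$$|\nabla\langle v,\mu\rangle|\le\sqrt2\,\|\mu\|\sqrt{\kappa/r},\qquad|\nabla(v^{\mathsf T}\Sigma v)|\le3\sqrt2\,\|\Sigma\|\sqrt{\kappa/r}.$$
The triangle inequality gives $|\nabla g_C|\le(\|\mu\|+9\|\Sigma\|)\sqrt{\kappa/r}$. By (8) and Cauchy–Schwarz,
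$$(\|\mu\|+9\|\Sigma\|)^2\le(2/\rho+648/\rho^2)e_C\le1000e_C.\qquad\square$$

**Lemma 5.** *The mean silhouette width in a cluster $C$ is at most $80e_C$.*

**Proof.** We may assume $e_C\le1/4$, which excludes singletons.

We first bound the operator norm of $H$. Entrywise, $H=t/2+H^2/2$ and $|H|\le|t|$. Since $\mathbb E\,vv^{\mathsf T}=I/(2r)$, the matrix $t$ has operator norm at most $n/(2r)$, and the entrywise square of $H$ has row sums at most $n/(2r)$. Thus $H$ has operator norm at most $n/(2r)$.

All rows of $H$ have the same mean $h\ge0$. Subtracting $h$ from every entry gives a positive semidefinite matrix $H_0$ with zero row sums, diagonal at most 1, and operator norm at most $n/(2r)$.

Put $\omega=|C|/n$ and $u=\ell_C-h$. The mean of $u$ over $C$ is $e_0=e_C-h\ge0$. Cauchy–Schwarz for the forms $H$ and $H_0$ gives $\ell_C^2\le e_C$ and $u^2\le e_0$ pointwise. In particular, $g_C\ge1/2$.

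For $y\in C$, the value $b(y)$ is at most the mean distance to $X\setminus C$, which equals $g_C+u/(1-\omega)$. By (1) and (7),
$$(1-\omega)s\le\frac u{g_C}=\frac1{1-h}\left(u+\frac{u^2}{g_C}\right).$$
Since $h\le1/4$, the mean width in $C$ is at most $4e_0/(1-\omega)$. This suffices if $\omega\le1/2$. Otherwise, evaluating the form $H_0$ on the indicator of $C$ gives
$$e_0\omega^2n^2\le\frac n{2r}\,n\omega(1-\omega).$$
Hence $e_0/(1-\omega)\le1/r\le20e_C$. □

### 5.3. Competing clusters

Lemma 5 handles clusters with $e_C=O(1/r)$. For the others, we show that the best and second-best clusters at a point are nearly tied on average.

**Lemma 6.** *Let $F$ be the maximum of finitely many functions that satisfy $|\nabla f|^2\le\kappa\nu$ everywhere. Then $\operatorname{Var}F\le\nu$ and $\mathbb E(F-\mathbb EF)_+^4\le5\nu^2$.*

**Proof.** The characters of $\mathbb Z_N^r$ diagonalize $-L$, and its smallest non-zero eigenvalue is $\kappa$. So every function $f$ satisfies
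$$\kappa\operatorname{Var}f\le\mathbb E\sum_{y'\sim y}\big(f(y)-f(y')\big)_+^2.$$
For $f=F$, the inner sum is at most $\kappa\nu$, by comparison with a function attaining the maximum at $y$. For $f=Z^2$ with $Z=(F-\mathbb EF)_+$, it is at most $4Z^2\kappa\nu$. Therefore $\mathbb EZ^4\le4\nu\,\mathbb EZ^2+(\mathbb EZ^2)^2\le5\nu^2$. □

For $0<\tau\le1$, let $\mathcal F_\tau$ be the family of clusters with $e_C\le\tau$, and put $\beta=\tau/32$. Let $\ell_1(y)\ge\ell_2(y)$ be the two largest values of $\ell_C(y)$ over $C\in\mathcal F_\tau$, with missing values read as $-\infty$. Set $\tilde\ell_j=\max\{\ell_j,\beta\}$.

**Lemma 7.** *If $\tau\ge10^6/r$, then*
$$\mathbb E\,\frac{\tilde\ell_1-\tilde\ell_2}{1-\tilde\ell_2}=O(1/r).$$

**Proof.** All clusters in this proof belong to $\mathcal F_\tau$. Put $\Lambda=32000\kappa/r$. By Lemma 4, at every $y$ with $\ell_C(y)>\beta$ we have
$$Lg_C\ge\frac{\kappa\ell_C}{4g_C},\qquad|\nabla g_C|^2\le\Lambda\ell_C,\qquad\ell_C(y')\ge\tfrac12\ell_C(y)\ \text{ for }y'\sim y.\tag{10}$$
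The last inequality uses $1000\kappa\tau/r\le\beta^2/4$.

Let $G_C$ be the pointwise minimum of $1-\beta$ and the functions $g_D$ with $D\ne C$. The sets $U_C=\{g_C<G_C\}$ are disjoint, and the functions $\chi_C=(1-g_C/G_C)_+$ sum to $(\tilde\ell_1-\tilde\ell_2)/(1-\tilde\ell_2)$.

Define $\psi_C=g_C\chi_C/\ell_C$ on $U_C$ and $\psi_C=0$ elsewhere. Write $\partial f=f(y')-f(y)$. By (10) and summation by parts,
$$\frac\kappa4\sum_y\chi_C\le\sum_y\psi_C\,Lg_C\le\sum_{y\in U_C}\sum_{y'\sim y}|\partial\psi_C|\,|\partial g_C|.\tag{11}$$
At both ends of an edge in the last sum, $\psi_C=\Psi(g_C,G_C)$, where
$$\Psi(u,w)=\frac{u(1-u/w)_+}{1-u}\qquad(0<u,w<1).$$
This function is locally Lipschitz. Off the diagonal, its partial derivatives in $u$ and $w$ have absolute values at most $2/(1-u)$ and $1/(1-u)$, respectively. Integrating along a segment and using the last part of (10) gives $|\partial\psi_C|\le(4|\partial g_C|+2|\partial G_C|)/\ell_C(y)$. Thus
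$$|\partial\psi_C|\,|\partial g_C|\le\frac{5(\partial g_C)^2+(\partial G_C)^2}{\ell_C(y)}.$$
Summed over $C$, $y$ and $y'$, the first terms contribute at most $5\Lambda n$.

For the second terms, suppose $\partial G_C\ne0$. Let $x$ be the endpoint at which $G_C$ is smaller and $x'$ the other endpoint. Then $G_C(x)=g_D(x)<1-\beta$ for some $D\ne C$. Under a fixed rule for ties, we can take $D$ among the two clusters with the smallest values of $g$ at $x$. We have
$$|\partial G_C|\le g_D(x')-g_D(x),\qquad\ell_C(y)\ge\ell_D(y)\ge\ell_D(x)/2.$$
The term is therefore at most $2(g_D(x')-g_D(x))^2/\ell_D(x)$. Each triple $(x,x',D)$ arises at most twice, because $y\in\{x,x'\}$ and $y$ determines $C$. Each $x$ allows at most two choices of $D$. By (10), the second terms contribute at most $8\Lambda n$.

Summing (11) over $C$ gives $\mathbb E\sum_C\chi_C\le52\Lambda/\kappa=O(1/r)$. □

### 5.4. The optimal silhouette

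**Proposition 3.** *Let $r\ge2$ and $N\ge20$.*

*(a) The torus dataset has $\mathrm{OPT}_1(\Delta)=O(1/r)$.*

*(b) There are $N^r$ points in $\mathbb R^{2r}$ whose Euclidean distances satisfy $\mathrm{OPT}_m=O(1/r)$ whenever $3(16r)^{9r}\le m\le N^r/2$.*

*(c) There are $N^r$ points in $\mathbb R^{2r+100r^3}$ whose Euclidean distances satisfy $\mathrm{OPT}_1=O(1/r)$.*

**Proof.** (a) Fix a clustering and a sufficiently large absolute constant $B\ge10^6$. We may assume $r\ge B$. Consider the levels $\tau\in\{1,\frac12,\frac14,\dots\}$ with $\tau\ge B/r$. Let $F_\tau$ be the pointwise maximum of 0 and the functions $\ell_C$ with $C\in\mathcal F_\tau$. By Lemma 4, Lemma 6 applies to $F_\tau$ with $\nu=1000\tau/r$. Call a level *rich* if $\mathbb EF_\tau\ge\tau/8$.

Suppose $\tau$ is not rich. Let $P$ be the fraction of points in clusters with $\tau/2<e_C\le\tau$. The mean of $F_\tau$ over each such cluster is at least $e_C$, so
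$$\frac{P\tau}2\le\frac{P\tau}4+\mathbb E(F_\tau-\tau/4)_+\le\frac{P\tau}4+\frac{5\nu^2}{(\tau/8)^3}.$$
By Lemma 5, these clusters contribute at most $80P\tau=O(1/(r^2\tau))$ to the ASW. These bounds sum to $O(1/r)$ over all levels.

If no level is rich, every remaining cluster has $e_C<B/r$, and Lemma 5 finishes the proof. Otherwise, let $\tau$ be the largest rich level. The clusters outside $\mathcal F_\tau$ have just been accounted for. At a point in a cluster of $\mathcal F_\tau$, (1) and (7) give
$$s\le\frac{\ell_1-\ell_2}{1-\ell_2}\le\frac{\tilde\ell_1-\tilde\ell_2}{1-\tilde\ell_2}+2(\beta-\ell_2)_+,\tag{12}$$
provided $\mathcal F_\tau$ has at least two clusters. This also holds at singletons, where $s=0$.

Richness gives $\mathbb E\tilde\ell_1\ge4\beta$. By Lemma 7 and the choice of $B$, we get $\mathbb E\tilde\ell_2\ge3\beta$. In particular, $\mathcal F_\tau$ does have two clusters.

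Apply Lemma 6 to $\ell_1$ and to $\ell_1+\ell_2$, which is a maximum over pairs of clusters. Their standard deviations are at most $\sqrt\nu$ and $2\sqrt\nu$. That of $\ell_2$ is therefore at most $3\sqrt\nu$, which is at most $\beta$ for large $B$. Since
$$3\beta\le\mathbb E\tilde\ell_2\le\max\{\mathbb E\ell_2,\beta\}+\mathbb E|\ell_2-\mathbb E\ell_2|,$$
we obtain $\mathbb E\ell_2\ge2\beta$. Consequently,
$$\mathbb E(\beta-\ell_2)_+\le\frac{\operatorname{Var}\ell_2}\beta=O(1/r).$$
Together with Lemma 7, this shows that the non-negative right side of (12) has mean $O(1/r)$.

(b) Delete the private coordinates. By (6), each distance decreases by at most $\delta$. By Lemma 3, at most $(16r)^{9r}$ points of the torus dataset lie within $2r\delta$ of a given point. If all clusters have size at least $3(16r)^{9r}$, every average in Definition 1 is therefore at least $r\delta$ before the deletion. Each average changes by a factor in $[1-1/r,1]$, so each width changes by $O(1/r)$. Now apply (a).

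(c) We replace the $\xi_y$ by unit vectors in $\mathbb R^{100r^3}$ that satisfy
$$|\langle\xi_y,\xi_z\rangle|\le\frac{\Gamma(y,z)^2}{r\delta^2}\qquad(y\ne z).$$
Choose them one at a time as normalized random sign vectors. For an earlier $z$ with $2^j\delta\le\Gamma(y,z)<2^{j+1}\delta$, Hoeffding's inequality bounds the failure probability by $2\exp(-50r\cdot16^j)$. By Lemma 3, the total failure probability at each step is at most
$$\sum_{j\ge0}2^{9r(j+3)+1}\exp(-50r\cdot16^j)<1.$$
A valid choice therefore always exists. The new squared distances are $\Gamma(y,z)^2-\delta^2\langle\xi_y,\xi_z\rangle$, which lie within a factor $1\pm1/r$ of the old ones. Again each width changes by $O(1/r)$. □

### 5.5. Discussion

For a class of datasets and a fixed $m$, define the *worst-case ratio* as
$$\limsup_{n\to\infty}\ \sup_\Delta\ \frac{\mathtt{UB}_m(\Delta)}{\mathrm{OPT}_m(\Delta)},$$
where the supremum runs over the $n$-point datasets in the class. Define the *worst-case difference* in the same way, using $\mathtt{UB}_m(\Delta)-\mathrm{OPT}_m(\Delta)$.

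**Corollary 1.** *For every $m\ge1$, Euclidean datasets of doubling dimension at most $d$ have worst-case ratio $\Theta(d)$ and worst-case difference $1-\Theta(1/d)$.*

*For Euclidean datasets with $p$ features, the worst-case ratio is at most $800p$ and at least $\Omega(p^{1/3})$. It is $\Theta(p)$ when $m\ge3(8p)^{5p}$.*

**Proof.** The upper estimates follow from Proposition 2 and $\mathtt{UB}_m\le1$. For the lower estimates, apply parts (a), (b) and (c) of Proposition 3 with $r=\lfloor d/9\rfloor$, $r=\lfloor p/2\rfloor$ and $r=\lfloor(p/102)^{1/3}\rfloor$, respectively. Let $N\to\infty$, and use $\mathrm{OPT}_m\le\mathrm{OPT}_1$ and Proposition 1. The cases with $r<2$ are absorbed in the constants, since $\mathtt{UB}_m\ge\mathrm{OPT}_m$. □

The statements about doubling dimension also hold for the Manhattan and cosine distances. Every finite Euclidean metric is a Manhattan metric [16]. For the torus dataset, the matrix with entries $1-\Delta_{yz}$ equals $H+\delta I$. It is positive semidefinite with unit diagonal, so $\Delta$ is also a matrix of cosine distances.

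Sträng and Dinh suggest that their bound is most informative in high dimension. Proposition 1 gives a necessary condition of this kind: to keep $\mathtt{UB}_m$ below a fixed value less than 1 as $n/m$ grows, the dimension must be at least proportional to $\log(n/m)$. When the dimension is fixed and the sample grows, Corollary 1 shows that a higher dimension permits a larger overestimate.

## 6. Summary

### 6.1. Limitations

*Sample size and constants.* Proposition 2 needs $n/m\ge2^{O(d\log d)}$, whereas equidistant points only show that more than $2^d$ points are necessary. The constants have not been optimized and are not meant as numerical benchmarks.

*Features without a size constraint.* For $m=1$, our result is tight in the doubling dimension but not in the number of features. There the worst-case ratio lies between $\Omega(p^{1/3})$ and $O(p)$.

*Other dissimilarities.* The lower bound relies on identity (2). We do not know whether it holds for doubling metrics that are not of negative type.

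*Interpretation.* The clustering in Proposition 2 deliberately misplaces a small fraction of the points to improve the widths of the others. It shows what the ASW can reach and need not describe meaningful groups.

### 6.2. Conclusion

On large datasets of doubling dimension $d$, the smallest possible value of the optimal ASW is $\Theta(1/d)$ under the Euclidean, Manhattan and cosine distances. The upper bound of Sträng and Dinh tends to 1 on all such data. It can therefore be improved by a factor of order $d$ on some of these datasets, and by no more than that on any of them. The main remaining question is the correct exponent of $p$ for data with $p$ features when small clusters are allowed.
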